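\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tcov}{t_{\mathrm{cov}}}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}

\title{The Careless Coupon Collector on Vertex-Transitive Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The careless collector of Cruciani and Dudeja loses each coupon it holds with probability $p$ in every round. We let the coupons be the $n$ vertices of a connected vertex-transitive graph, picked up by a simple random walk, and study the time $T$ at which all of them are first held together.
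Let $\Lambda$ be $n^2\ln\frac1{1-p}$ times the expected number of visits that the walk makes to its starting vertex before a full collection suffers a loss. This is an explicit function of the spectrum.
We prove that $\ln\E[T]=\Theta(\ln n+\Lambda)$, with absolute constants, for every such graph and every $p\in(0,1)$.
If $np\to0$ and doubling $p$ leaves that number of visits asymptotically unchanged, we obtain the sharp law $\ln(np\,\E[T])=(1+o(1))\Lambda+O(\ln\ln n)$.
For example, on the two-dimensional torus $p=c/n^2$ gives $\E[T]=n^{1+c/\pi+o(1)}$. For $p=n^{\alpha-2}$ with $0<\alpha<1$, the exponent on that torus is only $1-\alpha$ times its mean-field value.
\end{abstract}

\section{Introduction}

The coupon collector's problem is the simplest instance of a cover time: independent uniform draws are a random walk on the complete graph with loops. Much of its use in computer science comes from the extension to other graphs, where the next coupon must be a neighbor of the current one.

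Cruciani and Dudeja~\cite{CD} recently proposed the Careless Coupon Collector's Problem (CCCP), in which collected coupons are lost at random. They described how the completion time passes from polynomial to exponential as the loss probability grows, and they proposed a mean-field formula for it. In this paper we ask what governs this transition when the collector moves through a network. We answer the question for all vertex-transitive graphs, up to absolute constants in the exponent, and we find the exact constant under a spectral condition.

\paragraph*{Formal definition of CCCP on a graph}
Let $\Gamma$ be a connected vertex-transitive graph of degree $d$ on a set $V$ of $n\ge2$ vertices, and fix $o\in V$. There are no multiple edges. We allow a loop at every vertex, counted once in the degree. Let $(X_t)_{t\ge0}$ be the simple random walk on $\Gamma$, with transition matrix $P$, and let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2$ be the eigenvalues of $L:=I-P$.

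Fix $p\in(0,1)$ and put $S_0=\emptyset$. The collection $S_{t+1}$ is obtained from $S_t\cup\{X_t\}$ by deleting each element independently with probability $p$. We study the \textit{hitting time} and the \textit{equilibrium probability} of the full collection,
\[
 T:=\min\{t\ge0:S_t=V\},\qquad \Pi:=\lim_{t\to\infty}\Pr(S_t=V),\qquad F:=\ln(1/\Pi).
\]
By transitivity, the choice of $X_0$ is irrelevant. The model of~\cite{CD} is the complete graph with loops.

Write $\beta:=\ln\frac1{1-p}$ and $s:=(1-p)^{-n}-1$, so that $s\sim n\beta\sim np$ when $np\to0$. The parameter that governs the process is
\begin{equation}\label{eq:Lambda}
 \Lambda:=n^2\beta\sum_{t\ge0}(1-p)^{nt}P^t(o,o)=n\beta\sum_{j=1}^n\frac{1+s}{s+\lambda_j}.
\end{equation}
For $\sigma>0$ we also put
\[
 N(\sigma):=\sum_{j=1}^n\frac{\sigma}{\sigma+\lambda_j},\qquad
 \theta(\sigma):=\frac1{N(\sigma)}\sum_{j=1}^n\Big(\frac{\sigma}{\sigma+\lambda_j}\Big)^2 .
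\]

\paragraph*{Behavior of the dynamics}
The following picture is only a guide to the proofs. Look backwards in time from a round in which the collection is full. In each step, the reversed walk pays a factor $1-p$ for every vertex it has not yet reached. It therefore pays a constant factor every $1/(np)$ steps. On shorter scales it behaves like an ordinary walk, and on longer scales it gains by avoiding its own trace.

This suggests a comparison with a walk that jumps to a uniform vertex about once in $1/(np)$ steps. That walk has mean hitting times close to $\sum_j 1/(s+\lambda_j)$, which leads to~\eqref{eq:Lambda}. Our walk cannot jump, however. The main task is to imitate the jumps by a connected trajectory that is not too unlikely, with no knowledge of the geometry of $\Gamma$.

\paragraph*{Our contributions}
The first result covers every vertex-transitive graph and every loss probability.

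\begin{theorem}[Order of the exponent]\label{thm:order}
There are absolute constants $c,C>0$ such that, for every connected vertex-transitive graph and every $p\in(0,1)$,
\[
 c\Lambda-C\le F\le C\Lambda
 \qquad\text{and}\qquad
 c\,(\ln n+\Lambda)\le\ln\E[T]\le C\,(\ln n+\Lambda).
\]
\end{theorem}

In particular, the expected hitting time is polynomial if and only if $\Lambda=O(\ln n)$. The second result identifies the constant.

\begin{theorem}[Sharp exponent]\label{thm:sharp}
Along any sequence of connected vertex-transitive graphs and loss probabilities with $\theta(s)\to0$, it holds that
\[
 F=(1+o(1))\Lambda
 \qquad\text{and}\qquad
 \ln\big(np\,\E[T]\big)=(1+o(1))\Lambda+O(\ln\ln n).
\]
\end{theorem}

The hypothesis says that $np\to0$ and that the sum over $t$ in~\eqref{eq:Lambda} changes by a factor $1+o(1)$ when $p$ is doubled (Lemma~\ref{lem:slow}). No bound on the degree or on the mixing time is required. In Section~\ref{sec:hitting} we add the following.
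\begin{itemize}
\item \textbf{Regimes:} We compute the threshold for polynomial time on transitive expanders, on the hypercube and on tori of every fixed dimension. From that threshold on, for all $p=o(1/n)$, we also give the leading constant of the exponent. On the cycle $F\sim\frac43\Lambda$ in this range, so the hypothesis of Theorem~\ref{thm:sharp} cannot be dropped.
\item \textbf{Mean field:} The mean-field expression of~\cite{CD} is, up to a constant, a lower bound on the complete graph. We show that on the cycle and on the two-dimensional torus it can be too large already in the leading term of the exponent.
\item \textbf{Limit law:} If $n\to\infty$ and $\Lambda/\ln\ln n\to\infty$, then $T/\E[T]$ is asymptotically exponential.
\end{itemize}

\paragraph*{Future research directions}
Three questions are left open.
\begin{itemize}
\item We use transitivity throughout, and make no claim about other graphs.
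\item When $\theta(s)\not\to0$ we determine $F$ only up to constants, except on the cycle.
\item All our coupons have the same loss probability. Unequal probabilities, suggested in~\cite{CD}, would make the order of the visits matter.
\end{itemize}

\subsection{Related work}

For the complete graph, Cruciani and Dudeja~\cite{CD} proved that $\E[T]=\Omega(q_*^{-n})$, where $q_*$ is the equilibrium probability of holding a given coupon, and they expected this to be tight. Long~\cite{Long} found the exact asymptotics of $\E[T]$ and an exponential limit law when $p$ is fixed. His result gives $\ln\E[T]\sim\beta n^2/2$, far above the mean-field value. Attrill and Garoni~\cite{AtG} studied a related model in which only the coupon just drawn can be lost. These papers treat independent draws. We know of no earlier result on the careless collector driven by a random walk.

We will see that $\Pi$ is a Laplace transform of the sum of the hitting times of all vertices. The mean of this sum is the \textit{cover cost} of Georgakopoulos~\cite{Geo}, further studied in~\cite{GW}. Its lower tail is related to unusually fast covering~\cite{BGM,DK,CGPV} and to upper deviations of the range~\cite{HK,BCR}. Closest to our argument is the work of Popov and Vogel~\cite{PV}, who determine the order of the exponent for the range of a planar walk. They cut the walk into blocks for one bound, as we do in Section~\ref{sec:crude}, and push it along a coordinate axis for the other. Bukh and Dubroff~\cite{BD} cover bounded-degree graphs in $n^{1+o(1)}$ steps by steering a constant fraction of the steps. Our budget for steering is a relative entropy of order $\Lambda$, which may be far smaller than $n$.

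Several ingredients have a history. The net in Section~\ref{sec:net} is a deterministic substitute for the root set of a random spanning forest, studied by Avena and Gaudilli\`ere~\cite{AvG}. Drawing a random spanning tree and then balancing its degrees is an idea from approximation algorithms for the traveling salesman problem~\cite{AGMOS}. We generate the walk from stacks, as in~\cite{Wil}, and we order the stacks by the last-exit rule of the BEST theorem~\cite{BEST}. Lemma~\ref{lem:decay} uses the Green metric of~\cite{BB}, and its dichotomy is in the spirit of~\cite{Fou}. The limit law follows the pattern of~\cite{Ald}.

\subsection{Applications}

\paragraph*{Crawling an overlay network}
A crawler that only follows links performs a walk, and its stored copies expire. On a hypercube or a transitive expander, a completely fresh index appears in polynomial expected time exactly when $p=O(\ln n/n^2)$. This is the same order as with uniform sampling.

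\paragraph*{Patrolling a sensor field}
A mobile agent that restarts failed sensors tolerates less. The threshold drops to $p=O(1/n^2)$ on a two-dimensional torus and to $p=O(\ln^2n/n^3)$ on a ring.

\section{Preliminaries}

In Section~\ref{sec:obs} we reduce the study of $T$ to that of $F$. In Section~\ref{sec:killed} we collect estimates for the walk stopped at a geometric time. The letters $c,C$ denote positive absolute constants. Inner products and the norm $\|\cdot\|$ refer to counting measure, and $\preceq$ is the order of quadratic forms.

\subsection{Some observations on the full collection}\label{sec:obs}

Let $\tau_v$ and $\tau_W$ be the first times $t\ge0$ at which the walk is at $v$ and in $W$, respectively. Put $\tau_{\mathrm{cov}}:=\max_v\tau_v$, $\tcov:=\E[\tau_{\mathrm{cov}}]$ and $\thit:=\max_{x,v}\E_x[\tau_v]$. We use two standard bounds~\cite[Chapters 10--12]{LP}. The first is that of Matthews, and the second combines $\thit\le2\max_v\E_{\mathrm{unif}}[\tau_v]$ with the eigentime identity:
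\begin{equation}\label{eq:standard}
 \tcov\le(1+\ln n)\,\thit,\qquad \thit\le2\sum_{j\ge2}\lambda_j^{-1}.
\end{equation}

\begin{lemma}\label{lem:reverse}
For $t\ge1$ it holds that $\Pr(S_t=V)=\E\big[e^{-\beta\sum_v(\tau_v+1)}\one\{\tau_{\mathrm{cov}}<t\}\big]$. Hence $\Pr(S_t=V)$ increases to
\[
 \Pi=\E\big[e^{-\beta\sum_v(\tau_v+1)}\big].
\]
\end{lemma}
\begin{proof}
Take $X_0$ uniform, so that $(X_{t-1},\dots,X_0)$ is again a simple random walk. If this reversed walk first meets $v$ at time $k$, then $v\in S_t$ exactly when $v$ survives $k+1$ rounds of losses. Given the walk, these events are independent over $v$.
\end{proof}

Let $r:=1-(1-p)^n=s/(1+s)$ be the probability that a full collection suffers a loss in one round.

\begin{lemma}\label{lem:reduction}
The following hold.
\begin{enumerate}
\item[(i)] $\E[T]\le C\,\tcov(1+F)e^F$.
\item[(ii)] For an integer $t\ge1/r$, the probability that the collection is full at some time in a given window of $t$ rounds is at most $4tr\Pi$.
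\item[(iii)] If $F\ge3$, then $\E[T]\ge e^F/(32r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $t=1+\lceil2\tcov\rceil\lceil\log_2(2/\Pi)\rceil$. Repeated use of Markov's inequality gives $\Pr(\tau_{\mathrm{cov}}\ge t)\le\Pi/2$, so $\Pr(S_t=V)\ge\Pi/2$ by Lemma~\ref{lem:reverse}. Starting from a nonempty collection can only help. Thus each successive stretch of $t$ rounds succeeds with probability at least $\Pi/2$, and $\E[T]\le2t/\Pi$.

(ii) Suppose the collection is full at some time in the window. Among the $t$ rounds starting from the first such time, the expected number of full ones is at least $\sum_{k<t}(1-r)^k\ge1/(2r)$. All of them lie in the window of doubled length, which contains at most $2t\Pi$ full rounds in expectation.

(iii) Let $t=\lfloor1/(8r\Pi)\rfloor$. As $\Pi\le1/16$, we have $t\ge1/(16r\Pi)\ge1/r$. By (ii), $\Pr(T\le t)\le1/2$.
\end{proof}

\subsection{The stopped walk}\label{sec:killed}

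For $\sigma>0$ let $\zeta=\zeta_\sigma$ be independent of the walk, with $\Pr(\zeta\ge k)=(1+\sigma)^{-k}$ for integers $k\ge0$. Its mean is $1/\sigma$. Define
\[
 g_\sigma:=(\sigma I+L)^{-1}=\sum_{k\ge0}(1+\sigma)^{-k-1}P^k,\qquad K_\sigma:=\sigma g_\sigma,\qquad G_\sigma:=g_\sigma(o,o).
\]
The matrix $K_\sigma$ is symmetric and stochastic, and $K_\sigma(x,\cdot)$ is the law of $X_\zeta$ from $x$. By transitivity, every function of $L$ has a constant diagonal. Hence $N(\sigma)=\tr K_\sigma=n\sigma G_\sigma$, and
\[
 h_\sigma(x,y):=\Pr\nolimits_x(\tau_y\le\zeta)=g_\sigma(x,y)/G_\sigma
\]
is symmetric. It satisfies
\begin{equation}\label{eq:h}
 \sum_yh_\sigma(x,y)=\frac n{N(\sigma)},\qquad
 \sum_yK_\sigma(x,y)h_\sigma(x,y)=\theta(\sigma),\qquad
 \sum_yh_\sigma(x,y)^2=\frac{n\,\theta(\sigma)}{N(\sigma)}.
\end{equation}
Since $n\beta=\ln(1+s)$, formula~\eqref{eq:Lambda} gives
\begin{equation}\label{eq:compare}
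 N(s)\le\Lambda\le2N(s)\ \text{ if }s\le1,\qquad
 n^2\beta\le\Lambda\le2n^2\beta\ \text{ if }s\ge1,\qquad
 \Lambda\sim N(s)\ \text{ if }s\to0.
\end{equation}

\begin{lemma}\label{lem:slow}
Along any sequence, $\theta(\sigma)\to0$ if and only if $G_{2\sigma}\sim G_\sigma$. In that case $\sigma\to0$ and $N(\sigma)\to\infty$, and for each fixed $a>0$ we have $\theta(a\sigma)\to0$ and $G_{a\sigma}\sim G_\sigma$.
\end{lemma}
\begin{proof}
Expanding in eigenvalues gives $\theta(\sigma)/2\le1-G_{2\sigma}/G_\sigma\le\theta(\sigma)$ and $\theta(\sigma)\ge\max\{\sigma/(\sigma+2),1/N(\sigma)\}$. It also gives $\theta(a\sigma)\le\max\{a,1/a\}^2\theta(\sigma)$. The last claim follows by integrating $\mathrm d\ln G_\sigma/\mathrm d\ln\sigma=-\theta(\sigma)$.
\end{proof}

The next lemma says that the small eigenvalues of a transitive graph thin out at a polynomial rate.

\begin{lemma}\label{lem:decay}
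For $0<\sigma'\le\sigma\le1$ it holds that $N(\sigma')-1\le4(\sigma'/\sigma)^{1/40}N(\sigma)$.
\end{lemma}
\begin{proof}
Since $P^k(o,o)\le1/d$ for $k\ge1$, we have $1/2\le G_\sigma\le2$ for $\sigma\in[1/d,1]$. So $N(\sigma')\le4(\sigma'/\sigma)N(\sigma)$ on this interval. It now suffices to prove, for $\sigma\le1/d$, that
\[
 \frac{\mathrm dN}{\mathrm d\ln\sigma}=\sum_{j\ge2}\frac{\sigma}{\sigma+\lambda_j}\Big(1-\frac{\sigma}{\sigma+\lambda_j}\Big)=(1-\theta)N
\]
is at least $(N-1)/40$. If $N\le3/2$, each bracket is at least $1/2$ and we are done. Assume $N>3/2$.

By the strong Markov property, $\dist:=-\ln h_\sigma$ is a metric, and it is invariant under automorphisms. Also $K_\sigma(o,x)=K_\sigma(o,o)e^{-\dist(o,x)}$. Let $B_x$ be the closed ball of radius $0.1$ around $x$. We claim that $K_\sigma(o,B_o)\le2/3$. By~\eqref{eq:h} this gives $\theta\le\frac23+\frac13e^{-0.1}\le1-\frac1{40}$, as required.

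Suppose first that some $y$ has $0.2<\dist(o,y)\le0.4$. The balls $B_o$ and $B_y$ are disjoint and of equal size, and $K_\sigma(o,\cdot)\ge e^{-1/2}K_\sigma(o,o)$ on $B_y$. Hence $K_\sigma(o,B_y)\ge\frac12K_\sigma(o,B_o)$, which proves the claim.

Otherwise, $\dist\le0.2$ is an invariant equivalence relation. It has more than one class, as a single class would give $N\le e^{0.2}$ by~\eqref{eq:h}. So every vertex has the same positive number of neighbors outside its class. Let $A$ be the symmetric transition matrix of the walk along these edges. Then $L\succeq(I-A)/d\succeq\sigma(I-A)$. By convexity of $1/(2-x)$ on $[-1,1]$,
\[
 K_\sigma\preceq(2I-A)^{-1}\preceq\tfrac23I+\tfrac13A.
\]
Let $U\supseteq B_o$ be the class of $o$. Then $\langle\one_U,A\one_U\rangle=0$, and $K_\sigma(x,U)$ is the same for all $x\in U$. Thus $K_\sigma(o,U)\le2/3$.
\end{proof}

\begin{corollary}\label{cor:spectral}
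Let $\sigma\le1$ and $D(\sigma):=\prod_{j\ge2}(1+\sigma/\lambda_j)$. Then $\ln D(\sigma)\le160N(\sigma)$. If $N(\sigma)\le3/2$, then $\thit\le2/\sigma$. In general, $\thit\le2(8N(\sigma))^{40}/\sigma$.
\end{corollary}
\begin{proof}
For the first claim, apply Lemma~\ref{lem:decay} to $\ln D(\sigma)=\int_0^\sigma(N(x)-1)\,\mathrm dx/x$. If $N(\sigma)\le3/2$, then $\lambda_2\ge\sigma$, so $\sum_{j\ge2}\lambda_j^{-1}\le2(N(\sigma)-1)/\sigma\le1/\sigma$ and~\eqref{eq:standard} applies. The third claim is the second one at $\sigma'=\sigma(8N(\sigma))^{-40}$.
\end{proof}

\section{Rarity of the full collection}

Here we bound $F$ from below, first up to a constant and then sharply. Fix $\sigma\le1$ and write $N=N(\sigma)$. Cut the walk into consecutive \textit{blocks} whose lengths $\zeta_1,\zeta_2,\dots$ are independent copies of $\zeta_\sigma$. Let $x_i$ be the first vertex of block $i$ and let $R_i$ be the set of vertices it visits, endpoints included. Given the earlier blocks, $v\in R_i$ with probability $h_i(v):=h_\sigma(x_i,v)$.

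Summing over the order in which $k$ vertices are reached, and using~\eqref{eq:h}, gives $\E[|R_i|^k]\le k!\,(n/N)^k$. Moreover, $\zeta_i$ is dominated by an exponential variable of rate $\sigma\ln2$. Hence, given the earlier blocks,
\begin{equation}\label{eq:moments}
 \E[|R_i|]=n/N,\qquad \E\big[e^{|R_i|N/(2n)}\big]\le2,\qquad \E\big[e^{\sigma\zeta_i/2}\big]\le4.
\end{equation}
We use the following form of the Chernoff bound.

\begin{lemma}\label{lem:chernoff}
Let $Z_1,\dots,Z_M$ be adapted, with $\E[Z_i]\le\mu$ and $\E[e^{|Z_i|/b}]\le4$ conditionally on the past. For $\delta\in(0,1]$ it holds that $\Pr\big(\sum_iZ_i\ge M(\mu+\delta b)\big)\le e^{-\delta^2M/16}$.
\end{lemma}
\begin{proof}
For $x\in[0,1]$ we have $e^{xy}\le1+xy+x^2e^{|y|}$. So $\E[e^{xZ_i/b}]\le e^{x\mu/b+4x^2}$ conditionally on the past. Apply Markov's inequality with $x=\delta/8$.
\end{proof}

\subsection{A bound for every loss probability}\label{sec:crude}

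\begin{proposition}\label{prop:lower}
It holds that $F\ge c\Lambda-C$.
\end{proposition}
\begin{proof}
The $\tau_v$ are distinct nonnegative integers, so $F\ge\beta n^2/2$. By~\eqref{eq:compare}, this settles the case $s\ge1$. For $s\le1$ take $\sigma=s$. We may assume $N\ge8$. Let $M=\lfloor N/4\rfloor$, and apply Lemma~\ref{lem:chernoff} to $|R_i|$ and to $-\zeta_i$. Except with probability $2e^{-cN}$, the first $M$ blocks visit at most $n/2$ vertices and last at least $M/(2s)$ steps. In that case $\beta\sum_v\tau_v\ge\beta nM/(4s)\ge cN$. Lemma~\ref{lem:reverse} now gives $\Pi\le3e^{-cN}$.
\end{proof}

\subsection{The sharp bound}

For the exact constant we must account for the overlaps between blocks. The starting points $x_i$ depend on the past, and could a priori favor unvisited vertices. We show that they cannot do so effectively, because $\sum_ih_i$ is smooth while the fluctuations of the unvisited set average out locally. Let $U(t):=\{v:\tau_v>t\}$.

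\begin{lemma}\label{lem:vacant}
Assume $\theta(s)\to0$, and fix $a>0$ and $\eta\in(0,1)$. Then
\[
 \frac1{N(s)}\ln\Pr\big(|U(anG_s)|<(e^{-a}-5\eta)n\big)\longrightarrow-\infty .
\]
\end{lemma}
\begin{proof}
Fix $J\ge1$ and take $\sigma=Js$. By Lemma~\ref{lem:slow}, $N=N(\sigma)\sim JN(s)$. So it suffices to bound the probability eventually by $2e^{-c'N}$, where $c'>0$ depends only on $a$ and $\eta$.

Let $M=\lceil(a+\eta)N\rceil$. The first $M$ blocks have mean total length at least $(a+\eta)nG_\sigma$, and $G_\sigma\sim G_s$. By Lemma~\ref{lem:chernoff}, they last more than $anG_s$ steps except with probability $e^{-c'N}$. It remains to bound the size of $U:=V\setminus(R_1\cup\dots\cup R_M)$ from below.

\textit{Step 1: a martingale at each vertex.} Let $\rho_i(v):=\prod_{j\le i}(1-h_j(v))$. This is known before block $i$ is run. Put $Y_0=1$ and
\[
 Y_i(v):=\begin{cases}\one\{v\notin R_1\cup\dots\cup R_i\}/\rho_i(v)&\text{if }\rho_i(v)\ge\eta,\\ Y_{i-1}(v)&\text{otherwise.}\end{cases}
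\]
Then $0\le Y_i\le1/\eta$. Also $Y_i-Y_{i-1}=\alpha_i\cdot(h_i-\one_{R_i})$ for a predictable function $\alpha_i$ with values in $[0,1/\eta]$. In particular $(Y_i)$ is a martingale.

\textit{Step 2: its local averages stay close to $1$.} Let $\sigma'=(1+\eta^{-2})\sigma$, $K=K_{\sigma'}$ and $\Psi_i:=\|K(Y_i-1)\|^2$. Given the past,
\[
 \Pr(v,v'\in R_i)\le(h_i(v)+h_i(v'))\,h_\sigma(v,v').
\]
The conditional mean of $\Psi_i-\Psi_{i-1}$ is the total variance of the vector $K(\alpha_i\one_{R_i})$. It is therefore at most
\[
 \eta^{-2}\sum_{v,v'}K^2(v,v')\Pr(v,v'\in R_i)\le\frac{2n}{\eta^2N}\cdot\frac{\tr(K^2K_\sigma)}{N}=o(n/N).
\]
The last step uses $\tr(K^2K_\sigma)\le\tr K^2=\theta(\sigma')N(\sigma')=o(N)$. Furthermore,
\[
 |\Psi_i-\Psi_{i-1}|\le2\eta^{-1}\|Y_i-Y_{i-1}\|_1\le2\eta^{-2}(|R_i|+n/N).
\]
By~\eqref{eq:moments}, Lemma~\ref{lem:chernoff} applies with $b=4n/(\eta^2N)$ and $\delta=\eta^4/(8a+16)$. Eventually, it gives $\Psi_M\le\eta^2n$ except with probability $e^{-c'N}$. Assume from now on that $\Psi_M\le\eta^2n$.

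\textit{Step 3: smoothness.} Let $H:=\sum_{i\le M}h_i$ and $f:=(e^{-H}-\eta)_+$. The resolvent identity gives $Kg_\sigma=(1+\eta^2)(g_\sigma-g_{\sigma'})$, so $KH\le(1+\eta^2)H$ pointwise. The map $x\mapsto(e^{-x}-\eta)_+$ is convex and nonincreasing, so
\[
 Kf\ge\big(e^{-(1+\eta^2)H}-\eta\big)_+\ge f-\eta^2.
\]
Since $Kf-f$ sums to zero, its positive part sums to at most $\eta^2n$. Hence
\[
 \langle f,Y_M\rangle\ge\langle Kf,Y_M\rangle-\eta n=\sum_vf(v)+\langle f,K(Y_M-1)\rangle-\eta n\ge(e^{-M/N}-3\eta)n.
\]
The last step uses Jensen's inequality with $\sum_vH(v)=Mn/N$, and Cauchy--Schwarz with $\Psi_M\le\eta^2n$.

Finally, $\one_U\ge(\rho_M-\eta)_+Y_M$ and $\rho_M\ge e^{-H}-\sum_ih_i^2$. By~\eqref{eq:h}, $\sum_i\|h_i\|^2=Mn\theta(\sigma)/N=o(n)$. Thus $|U|\ge\langle f,Y_M\rangle-o(n)\ge(e^{-a}-5\eta)n$ eventually.
\end{proof}

\begin{proposition}\label{prop:sharplower}
If $\theta(s)\to0$, then $F\ge(1-o(1))\Lambda$.
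\end{proposition}
\begin{proof}
Fix $\epsilon>0$. We have $\sum_v\tau_v=\int_0^\infty|U(t)|\,\mathrm dt$, with a nonincreasing integrand. Apply Lemma~\ref{lem:vacant}, with $\eta$ small, at the finitely many points of a Riemann sum for $\int_0^\infty e^{-a}\,\mathrm da$. This gives $\sum_v\tau_v\ge(1-\epsilon)n^2G_s$ outside an event whose probability is eventually below $e^{-N(s)}$. Since $\beta n^2G_s\sim N(s)\sim\Lambda\to\infty$, Lemma~\ref{lem:reverse} yields $F\ge(1-\epsilon-o(1))\Lambda$.
\end{proof}

\section{Completing the collection}

To bound $F$ from above we change the law of the walk. We use the entropy inequality
\begin{equation}\label{eq:DV}
 \E_Q[Z]\le\mathrm{KL}(Q\,\|\Pr)+\ln\E[e^Z].
\end{equation}
Suppose the walk is generated from some random input with a \textit{reference law} $\Pr$. A \textit{strategy} is another law $Q$ for the input, and its \textit{cost} is the relative entropy $\mathrm{KL}(Q\,\|\Pr)$. By Lemma~\ref{lem:reverse} and~\eqref{eq:DV}, every strategy satisfies
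\begin{equation}\label{eq:gibbs}
 F\le\mathrm{cost}(Q)+\beta\sum_v\big(1+\E_Q[\tau_v]\big).
\end{equation}

Our strategy is made of \textit{sweeps}. A sweep takes a Poisson family of excursions from a net $W$, which is spread evenly over the graph, and joins them into a single trajectory. A spanning tree provides connectivity (Section~\ref{sec:trees}), and reversed conditional copies balance the degrees (Section~\ref{sec:twins}). Until Section~\ref{sec:upper} we fix $\sigma\le1$ and write $N=N(\sigma)$ and $G=G_\sigma$, so that $N/\sigma=nG$.

\subsection{The net}\label{sec:net}

For $W\subseteq V$ let $L_{W^c}$ be the principal submatrix of $L$ on $V\setminus W$, and let $g^W_\sigma:=(\sigma I+L_{W^c})^{-1}$. For nonempty $W$, the entry $g^W(x,y)$ of $g^W:=L_{W^c}^{-1}$ is the expected number of visits to $y$ before $\tau_W$, starting from $x$.

\begin{lemma}\label{lem:net}
There is a nonempty set $W$ of $m\le4N$ vertices with the following properties.
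\begin{enumerate}
\item[(i)] $\E_v[\tau_W]\le2/\sigma$ for all $v$.
\item[(ii)] For $w\in W$, the probability $c_w$ that the walk from $w$ next visits $W$ at a vertex other than $w$ is at most $4/G$.
\item[(iii)] For $w\in W$ and $\sigma'\ge\sigma$, we have $\sum_v\Pr_v(\tau_W\le\zeta_{\sigma'},\,X_{\tau_W}=w)\ge1/(4\sigma'G)$.
\item[(iv)] $g^W(v,v)\le(1+2a)G_{a\sigma}$ for all $v\notin W$ and $a>0$, and $\tr\big((g^W)^2\big)\le9\tr(g_\sigma^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For any $W\subseteq V$ and $v\notin W$, write $z=\Pr_v(\tau_W>\zeta)=\sigma\sum_yg^W_\sigma(v,y)$ and $g=g_\sigma^W(v,v)$. Splitting the visits to $v$ at time $\tau_W$ gives $G\le g+(1-z)G$. Hence $zG\le g\le G$. By symmetry of $g^W_\sigma$,
\begin{equation}\label{eq:basin}
 \sum_y\Pr\nolimits_y(\tau_v\le\zeta,\ \tau_v<\tau_W)=\sum_y\frac{g_\sigma^W(y,v)}{g}=\frac z{\sigma g}.
\end{equation}
Let $\Phi(W):=\sum_y\Pr_y(\tau_W\le\zeta)$. By~\eqref{eq:basin} and the Markov property, adding $v$ to $W$ increases $\Phi$ by $z^2/(\sigma g)$. This lies between $z^2n/N$ and $zn/N$.

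Choose $W$ to maximize $\Phi(W)-|W|\,n/(4N)$. A singleton gives a positive value and $\Phi\le n$, so $1\le m\le4N$. Adding a vertex does not help, so $\Pr_v(\tau_W>\zeta)\le1/2$ for all $v$. Restarting at time $\zeta$ gives $\max_v\E_v[\tau_W]\le1/\sigma+\frac12\max_v\E_v[\tau_W]$, which is (i).

Removing a vertex does not help either, so $\Pr_w(\tau_{W\setminus w}>\zeta)\ge1/4$ for $w\in W$. If $m=1$, then $c_w=0$. Otherwise $1/c_w=g^{W\setminus w}(w,w)\ge g^{W\setminus w}_\sigma(w,w)\ge G/4$, which is (ii). For (iii), apply~\eqref{eq:basin} to $W\setminus w$ and $w$ at the parameter $\sigma'$. Raising the parameter increases $z$ and decreases $g$.

By (i), the row sums of $g^W$ are at most $2/\sigma$, so $L_{W^c}\succeq(\sigma/2)I$. Therefore $g^W\preceq(1+2a)g^W_{a\sigma}$, and these two matrices commute. Since $0\le g^W_{a\sigma}\le g_{a\sigma}$ entrywise, (iv) follows, with $a=1$ for the trace.
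\end{proof}

Fix such a set $W$. An \textit{excursion} $\gamma$ is a trajectory of length $|\gamma|\ge1$ from a vertex $\gamma^-\in W$ to a vertex $\gamma^+\in W$, with no interior vertex in $W$. It is \textit{open} if $\gamma^-\ne\gamma^+$, and \textit{closed} otherwise. The measure $\nu(\gamma):=d^{-|\gamma|}$ is invariant under reversal. On excursions from $w$, it is the law of the walk from $w$ up to its next visit to $W$. The open excursions have total mass $\sum_wc_w\le4m/G$.

A marked visit to $v\notin W$ splits an excursion into two independent walks from $v$ to $W$. So the number of visits to $v$ has $\nu$-integral $1$, and
\begin{equation}\label{eq:nu}
 \nu(v\in\gamma)=\frac1{g^W(v,v)},\qquad \sum_\gamma\nu(\gamma)\,|\gamma|=n .
\end{equation}

\subsection{Spanning trees of excursions}\label{sec:trees}

Fix a root $w_0\in W$. A \textit{tree} is a set of $m-1$ open excursions whose pairs $(\gamma^-,\gamma^+)$ form a spanning tree of $W$ directed towards $w_0$. Its \textit{length} is the sum of their lengths. For a reversal-invariant weight $\omega(\gamma)\ge0$, define a quadratic form on functions $f:W\to\mathbb R$ by
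\[
 \Delta_\omega(f):=\frac12\sum_\gamma\nu(\gamma)\,\omega(\gamma)\big(f(\gamma^+)-f(\gamma^-)\big)^2 .
\]
Determinants, inverses and traces of these forms are taken on the space $\{f:f(w_0)=0\}$.

For a bounded weight $\omega\ge1$, let $\cT_\omega$ be a random tree, chosen with probability proportional to $\prod_\gamma\nu(\gamma)\omega(\gamma)$. By the matrix-tree theorem, the normalizing constant is $\det\Delta_\omega$. Differentiating its logarithm in the weights shows that the expected length of $\cT_\omega$ is $\tr(\Delta_\omega^{-1}\Delta_{\omega|\gamma|})$.

\begin{lemma}\label{lem:treecount}
For $\omega\ge1$ it holds that $\det\Delta_\omega\ge G^{1-m}e^{-CN}$.
\end{lemma}
\begin{proof}
It suffices to treat $\omega=1$. The form $\Delta_1$ is the Schur complement of $L$ onto $W$. So $\det\Delta_1=\det L_{V\setminus w_0}/\det L_{W^c}$, and the numerator equals $\frac1n\prod_{j\ge2}\lambda_j$. Jacobi's identity for complementary minors and Hadamard's inequality give
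\[
 \det L_{W^c}\le\det(\sigma I+L_{W^c})=\det(\sigma I+L)\,\det\big(g_\sigma(w,w')\big)_{w,w'\in W}\le\sigma G^m\prod_{j\ge2}(\sigma+\lambda_j).
\]
Hence $\det\Delta_1\ge G^{1-m}/(ND(\sigma))$, and Corollary~\ref{cor:spectral} applies.
\end{proof}

A tree of length $O(nG)$ is enough for Theorem~\ref{thm:order}. For Theorem~\ref{thm:sharp} it must be much shorter.

\begin{lemma}\label{lem:treelength}
The following hold for every choice of the root.
\begin{enumerate}
\item[(a)] The expected length of $\cT_1$ is at most $20nG$.
\item[(b)] For every $\delta\in(0,1)$ there is $b$, depending only on $\delta$, with the following property. If $\theta(\sigma)\to0$ and $\omega(\gamma)=1+b^2\one\{|\gamma|\le\delta/\sigma\}$, then eventually the expected length of $\cT_\omega$ is at most $34\delta nG$.
\end{enumerate}
\end{lemma}
\begin{proof}
Extend $f$ harmonically from $W$ to $V$, so that $\langle f,Lf\rangle=\Delta_1(f)$. Split each excursion at a marked interior time, and then use that $f(X_{t\wedge\tau_W})$ is a martingale. This gives
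\[
 \Delta_{|\gamma|-1}(f)=\sum_{v\notin W}\operatorname{Var}_v f(X_{\tau_W})
 =\sum_{v,y\notin W}g^W(v,y)\sum_{y'}P(y,y')\big(f(y)-f(y')\big)^2\le\frac4\sigma\langle f,Lf\rangle,
\]
where the inequality uses the symmetry of $g^W$ and Lemma~\ref{lem:net}(i). Thus $\Delta_{|\gamma|}\preceq(5/\sigma)\Delta_1$. The expected length of $\cT_1$ is therefore at most $5m/\sigma\le20nG$, which is (a).

In (b) we have $\omega|\gamma|\le|\gamma|+(\delta/\sigma)\omega$, so the expected length is at most
\begin{equation}\label{eq:length}
 \frac5\sigma\tr(\Delta_\omega^{-1}\Delta_1)+\frac{\delta m}\sigma .
\end{equation}
Choose $b\ge256/\delta^2$ so large that $b^2x2^{-x}\le1$ for all $x\ge b\delta$. Put $\sigma'=b\sigma$, which is eventually at most $1$. Define
\[
 \varphi_w(v):=\Pr\nolimits_v(\tau_W\le\zeta_{\sigma'},\,X_{\tau_W}=w),\qquad B(w,w'):=\sigma'\langle\varphi_w,\varphi_{w'}\rangle,\qquad a_w:=\sum_{w'}B(w,w').
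\]
Let $\psi(\gamma):=\sigma'(|\gamma|-1)(1+\sigma')^{-|\gamma|}$. Splitting at an interior time shows that, for $w\ne w'$, the entry $B(w,w')$ is the sum of $\nu(\gamma)\psi(\gamma)$ over the excursions from $w$ to $w'$. We have $\psi\le1$, and $\psi\le x2^{-x}$ with $x=\sigma'|\gamma|$. Hence $b^2\psi\le\omega$, and
\begin{equation}\label{eq:gram}
 \Delta_\omega(f)\ge b^2\Delta_\psi(f)=b^2\Big(\sum_wa_wf(w)^2-\langle f,Bf\rangle\Big).
\end{equation}

Few of the $a_w$ are small. Indeed, for $S\subseteq W$, Cauchy--Schwarz and Lemma~\ref{lem:net}(iii) give
\[
 \sum_{w\in S}a_w\ge\sigma'\Big\|\sum_{w\in S}\varphi_w\Big\|^2\ge\frac{\sigma'}n\Big(\frac{|S|}{4\sigma'G}\Big)^2=\frac{|S|^2}{16bNG}.
\]
So the set $S=\{w:a_w\le\delta/(16bG)\}$ has at most $\delta N$ elements.

Few eigenvalues of $B$ are large. Indeed, $B$ is positive semidefinite and $\varphi_w\le h_{\sigma'}(\cdot,w)$. By~\eqref{eq:h} and Lemma~\ref{lem:slow}, its eigenvalues sum to at most $m\theta(\sigma')/G_{\sigma'}=o(N/G)$. Eventually at most $\delta N$ of them exceed $\delta/(32bG)$.

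Consider the functions that vanish on $S$ and are orthogonal to the eigenvectors of those large eigenvalues. They form a subspace of codimension at most $2\delta N$. On it, \eqref{eq:gram} gives $\Delta_\omega(f)\ge b\delta\|f\|^2/(32G)$. Lemma~\ref{lem:net}(ii) gives $\Delta_1(f)\le8\|f\|^2/G$. So $\Delta_1\le\delta\Delta_\omega$ on this subspace. The eigenvalues of $\Delta_\omega^{-1}\Delta_1$ lie in $[0,1]$, and by the min-max principle at most $2\delta N$ of them exceed $\delta$. Their sum is thus at most $6\delta N$, and~\eqref{eq:length} is at most $34\delta N/\sigma$.
\end{proof}

\subsection{Balancing the degrees}\label{sec:twins}

The \textit{divergence} of a finite multiset of excursions is the vector in $\mathbb Z^W$ that counts departures minus arrivals. Let $\cB$ be a random multiset. Its \textit{twin} $\cB'$ is a conditionally independent copy of $\cB$, given the divergence of $\cB$. Then $\cB'$ has the law of $\cB$, and $\cB$ together with the reversal of $\cB'$ has divergence zero.

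The mutual information $I(\cB;\cB')$ is at most the entropy of the divergence. A random vector $Z\in\mathbb Z^W$ has entropy at most $\E\|Z\|_1+m$, by comparison with the law proportional to $e^{-\|z\|_1}$. Therefore
\begin{equation}\label{eq:info}
 I(\cB;\cB')\le2\,\E[\text{number of open excursions in }\cB]+m .
\end{equation}
This is at most $CN$ for a random tree, and also for a Poisson process of intensity $u\nu$ with $u\le6G$.

Following the twin doubles the duration of a sweep. For the sharp constant this time must not be wasted, so we show that the twin mostly visits new vertices.

\begin{lemma}\label{lem:overlap}
Assume $\theta(\sigma)\to0$ and fix $0<\epsilon\le1/32$. Let $\cA$ be a Poisson process of intensity $\mu:=\epsilon G\nu$, and let $\cA'$ be its twin. Let $A$ and $A'$ be the sets of vertices that they visit. Eventually,
\[
 \E\,|A\cup A'\cup W|\ge(2\epsilon-19\epsilon^2)\,n .
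\]
\end{lemma}
\begin{proof}
For $v\notin W$, \eqref{eq:nu} gives $\pi_v:=\Pr(v\in A)=1-\exp(-\epsilon G/g^W(v,v))$. By Lemmas~\ref{lem:net}(iv) and~\ref{lem:slow}, $\max_vg^W(v,v)\le(1+o(1))G$. So eventually $\pi_v\ge\epsilon-\epsilon^2$ for all $v\notin W$. Let $V_0:=\{v\notin W:g^W(v,v)\ge G/4\}$. Outside $V_0\cup W$ we have $\pi_v\ge1-e^{-4\epsilon}\ge2\epsilon$. It therefore suffices to prove that
\begin{equation}\label{eq:overlap}
 \E\,|A\cap A'\cap V_0|\le16\epsilon^2n+o(n).
\end{equation}

Let $R_\gamma$ be the set of vertices of $V_0$ on $\gamma$, and let $\xi(\gamma):=\sum_{v\in R_\gamma}(\one\{v\in A\}-\pi_v)$. On $V_0$ we have $\pi_v\le\mu(v\in\gamma)\le4\epsilon$. Hence
\[
 \E\,|A\cap A'\cap V_0|\le\E\sum_{\gamma\in\cA'}|R_\gamma\cap A|\le16\epsilon^2n+\E\sum_{\gamma\in\cA'}\xi(\gamma).
\]
For $v,v'\in V_0$, considering which of the two is reached first gives
\[
 \kappa(v,v'):=\mu(v,v'\in\gamma)\le\frac{2\epsilon G\,g^W(v,v')}{g^W(v,v)\,g^W(v',v')}\le\frac{g^W(v,v')}G .
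\]
Also $\operatorname{Cov}(\one\{v\in A\},\one\{v'\in A\})=(1-\pi_v)(1-\pi_{v'})(e^{\kappa(v,v')}-1)\le\kappa(v,v')$. By Lemma~\ref{lem:net}(i) and (iv),
\begin{equation}\label{eq:kappa}
 \int|R_\gamma|^2\,\mathrm d\mu=\sum_{v,v'}\kappa(v,v')\le\frac{2n^2}N,\qquad
 \E\int\xi^2\,\mathrm d\mu\le\sum_{v,v'}\kappa(v,v')^2\le\frac{9\,\theta(\sigma)\,n^2}N .
\end{equation}

Fix $b\ge1$ and let $\bar\xi(\gamma):=\xi(\gamma)\one\{|R_\gamma|\le bn/N\}$. Since $|\xi(\gamma)|\le|R_\gamma|$, the first bound in~\eqref{eq:kappa} shows that replacing $\xi$ by $\bar\xi$ changes $\E\sum_{\cA'}\xi$ by at most $2n/b$. Put $x=bN/n$ and
\[
 Z:=x\sum_{\gamma\in\cA'}\bar\xi(\gamma)-\int(e^{x\bar\xi}-1)\,\mathrm d\mu .
\]
If $\cA$ and $\cA'$ were independent, the exponential formula for Poisson processes would give $\E[e^Z]=1$. So under their true joint law, \eqref{eq:DV} and~\eqref{eq:info} give $\E[Z]\le I(\cA;\cA')\le CN$. For each fixed $\gamma$ we have $\E[\bar\xi(\gamma)]=0$ and $|x\bar\xi(\gamma)|\le b^2$. Using $e^y-1\le y+y^2e^{|y|}$ and~\eqref{eq:kappa}, we get
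\[
 \E\sum_{\gamma\in\cA'}\bar\xi(\gamma)\le\frac{CN}x+xe^{b^2}\,\E\int\xi^2\,\mathrm d\mu\le\frac{Cn}b+9be^{b^2}\theta(\sigma)\,n .
\]
As $b$ is arbitrary, \eqref{eq:overlap} follows.
\end{proof}

\subsection{Sweeps}

We first describe a sweep under the reference law. It has two parameters $u,u'>0$.

Replace $W$ by its image under a uniformly random automorphism. Run the walk until it reaches $W$, and call the entrance point $w_0$. Take a Poisson process of labeled excursions with intensity $\mathrm dt\otimes\nu$, where the labels lie in $[0,2u+2u']$. The \textit{stack} at $w$ lists the excursions from $w$ by increasing label. Whenever the walk is at a vertex of $W$, it follows the first unused excursion in that stack. The sweep ends when the current stack is empty.

Given $W$ and the heights of the stacks, their entries are independent excursions of the simple random walk. So a sweep is a simple random walk run up to a randomized stopping time. Finitely many sweeps with fresh inputs, followed by an unconstrained walk, therefore generate a simple random walk.

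We now change the law of the Poisson process. Split the labels into four consecutive intervals of lengths $u,u,u',u'$, and fill them as follows.
\begin{enumerate}
\item The first holds a Poisson process $\cA$ of intensity $u\nu$.
\item The second holds the reversal of the twin $\cA'$ of $\cA$.
\item The open excursions in the third form the reversal of the twin $\cT'$ of the tree $\cT$ below.
\item The open excursions in the fourth form a random tree $\cT=\cT_\omega$ rooted at $w_0$.
\end{enumerate}
Given $W$ and $w_0$, the pairs $(\cA,\cA')$ and $(\cT,\cT')$ are independent. The closed excursions in the last two intervals keep their reference law, independently of the rest. Within each interval the labels are independent and uniform.

\begin{lemma}\label{lem:euler}
Under the modified law, the sweep visits all of $W$. It follows every excursion of $\cA$ and the reversal of every excursion of $\cA'$.
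\end{lemma}
\begin{proof}
The contents of the stacks have divergence zero. So the sweep can only end at $w_0$, and the unused excursions also have divergence zero. Call $w$ \textit{finished} if no unused open excursion leaves $w$. Then no unused open excursion enters $w$ either. The root is finished. If the parent of $w$ is finished, the tree excursion from $w$ has been used. It is the last open excursion in its stack, so $w$ is finished. By induction all tree excursions are used, and with them all earlier entries of their stacks. The stack at $w_0$ is used entirely.
\end{proof}

\begin{proposition}\label{prop:sweep}
From any starting vertex, the following sweeps are available.
\begin{enumerate}
\item[(a)] For every $\sigma\le1$, a sweep of cost at most $CN$ and expected duration at most $CnG$, which visits each vertex with probability at least $3/4$.
\item[(b)] If $\theta(\sigma)\to0$ and $0<\epsilon\le1/32$ is fixed, then eventually a sweep of cost at most $C_\epsilon N$ and expected duration at most $(2\epsilon+71\epsilon^2)nG$, which visits each vertex with probability at least $2\epsilon-19\epsilon^2$. Here $C_\epsilon$ depends only on $\epsilon$.
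\end{enumerate}
\end{proposition}
\begin{proof}
Let $u'=\delta G$. In (a) take $u=6G$, $\delta=1$ and $\omega=1$. In (b) take $u=\epsilon G$, $\delta=\epsilon^2$ and $\omega$ as in Lemma~\ref{lem:treelength}(b).

\textit{Cost.} Under the reference law, the open excursions in the fourth interval form a given tree with probability $e^{-u'\sum_wc_w}(u')^{m-1}\prod_\gamma\nu(\gamma)$. By Lemma~\ref{lem:treecount}, the relative entropy of $\cT$ is at most
\[
 k:=4\delta m+m\ln(\max\omega)+m\ln(1/\delta)+CN.
\]
Reversal preserves $\nu$, and the four intervals are independent under the reference law. So the cost is at most $I(\cA;\cA')+I(\cT;\cT')+2k$. Now apply~\eqref{eq:info} and $m\le4N$.

\textit{Duration.} The sweep uses each entry at most once. By Lemma~\ref{lem:net}(i) and~\eqref{eq:nu}, its expected duration is at most $2/\sigma+2(u+u')n$ plus twice the expected length of $\cT$. Here $2/\sigma=2nG/N$, where $N\ge1$, and $N\to\infty$ in (b). Lemma~\ref{lem:treelength} gives the stated bounds.

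\textit{Coverage.} We use Lemma~\ref{lem:euler}. In (a), Lemma~\ref{lem:net}(iv) gives $g^W(v,v)\le3G$, so $\cA$ misses a vertex $v\notin W$ with probability at most $e^{-2}$. In (b), the random automorphism makes the probability of $v\in A\cup A'\cup W$ the same for all $v$. Lemma~\ref{lem:overlap} bounds it from below.
\end{proof}

\subsection{Upper bounds}\label{sec:upper}

When sweeps are run one after another, their costs add, by the chain rule for relative entropy.

\begin{lemma}\label{lem:strategy}
For every $\sigma\le1$ and every starting vertex, there is a strategy $Q$ of cost at most $CN(\sigma)$ with $\E_Q[\tau_v]\le CnG_\sigma$ for all $v$.
\end{lemma}
\begin{proof}
Let $\sigma_i=2^{-i}\sigma$, and let $k\ge0$ be least with $N(\sigma_k)\le3/2$. Run the sweeps of Proposition~\ref{prop:sweep}(a) with parameters $\sigma_0,\dots,\sigma_{k-1}$, and then let the walk run freely. For $i<k$, Lemma~\ref{lem:decay} gives
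\[
 N(\sigma_i)\le3(N(\sigma_i)-1)\le12\cdot2^{-i/40}N(\sigma).
\]
So the total cost is at most $CN(\sigma)$. A vertex is missed by the first $i$ sweeps with probability at most $4^{-i}$, and $\thit\le2/\sigma_k$ by Corollary~\ref{cor:spectral}. Hence
\[
 \E_Q[\tau_v]\le\sum_{i<k}4^{-i}\,\frac{CN(\sigma_i)}{\sigma_i}+4^{-k}\frac2{\sigma_k}\le\frac{CN(\sigma)}\sigma=CnG_\sigma.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:upper}
It always holds that $F\le C\Lambda$. If $\theta(s)\to0$, then $F\le(1+o(1))\Lambda$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:strategy} and~\eqref{eq:gibbs} give $F\le CN(\sigma)+n\beta+Cn^2\beta G_\sigma$. If $s\le1$, take $\sigma=s$ and use $n\beta\le s$ to get $F\le CN(s)$. If $s\ge1$, take $\sigma=1$ and use $n\beta\ge\ln2$ to get $F\le Cn^2\beta$. The first claim follows from~\eqref{eq:compare}.

Now assume $\theta(s)\to0$. Fix $\epsilon\le1/32$ and $J\ge1$, and let $\sigma=s/J$. By Lemma~\ref{lem:slow}, $\theta(\sigma)\to0$, $G_\sigma\sim G_s$ and $N(\sigma)\sim N(s)/J$. Run $\lceil\epsilon^{-2}\rceil$ sweeps from Proposition~\ref{prop:sweep}(b), followed by the strategy of Lemma~\ref{lem:strategy}. The cost is at most $C'_\epsilon N(\sigma)$, where $C'_\epsilon$ depends only on $\epsilon$. For every $v$,
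\[
 \E_Q[\tau_v]\le\frac{2\epsilon+71\epsilon^2}{2\epsilon-19\epsilon^2}\,nG_\sigma+(1-\epsilon)^{1/\epsilon^2}CnG_\sigma\le(1+C\epsilon)\,nG_\sigma .
\]
By~\eqref{eq:gibbs}, $\limsup F/N(s)\le1+C\epsilon+C'_\epsilon/J$. Let $J\to\infty$ and then $\epsilon\to0$.
\end{proof}

\section{Hitting time}\label{sec:hitting}

We now return to $T$. We prove the main theorems and the limit law, evaluate the exponent on standard graphs, and compare it with the mean-field prediction.

\subsection{Asymptotic bounds}

Apply~\eqref{eq:standard} and Corollary~\ref{cor:spectral}, first with $\sigma=1$ and then with $\sigma=\min\{s,1\}\ge r$. Together with~\eqref{eq:compare}, this gives
\begin{equation}\label{eq:cover}
 \tcov\le Cn^{41},\qquad r\,\tcov\le C\Lambda^{40}\ln n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
The bounds on $F$ are Propositions~\ref{prop:lower} and~\ref{prop:upper}. The upper bound on $\E[T]$ follows from Lemma~\ref{lem:reduction}(i) and~\eqref{eq:cover}. Lemma~\ref{lem:reduction}(iii) gives $\ln\E[T]\ge c\Lambda-C$. Also $T\ge n$, so $\ln\E[T]\ge\ln n\ge\ln2$. A suitable convex combination of the last two inequalities gives the lower bound.
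\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Propositions~\ref{prop:sharplower} and~\ref{prop:upper} give $F\sim\Lambda\to\infty$. Whenever $F\ge3$, Lemma~\ref{lem:reduction} and~\eqref{eq:cover} give
\begin{equation}\label{eq:final}
 e^F/32\le r\,\E[T]\le Ce^F\Lambda^{41}\ln n .
\end{equation}
Since $s\to0$, we have $r\sim np$, and the claim follows.
\end{proof}

\begin{proposition}[Limit law]
Along any sequence of connected vertex-transitive graphs with $n\to\infty$ and $\Lambda/\ln\ln n\to\infty$, the ratio $T/\E[T]$ converges in law to an exponential variable of mean $1$.
\end{proposition}
\begin{proof}
At time $t$, start a second collection from the empty set, driven by the same walk and the same losses. By transitivity, the time $T'$ it takes to become full has the law of $T$ and is independent of $\{T>t\}$. Since $T\le t+T'$, the tail of $T$ is submultiplicative. So the ratios $T/\E[T]$ have uniformly exponential tails.

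The two collections agree once the walk has covered the graph after time $t$. Let $t_0=\lceil e^{F/2}/r\rceil$. On $\{T>t\}$ we have $T=t+T'$, unless this covering takes at least $t_0$ steps or the first collection is full during $(t,t+t_0]$. By Lemma~\ref{lem:reduction}(ii), these exceptions have probability at most $\tcov/t_0+4t_0r\Pi$. This tends to $0$ by~\eqref{eq:cover} and Theorem~\ref{thm:order}. Hence
\[
 \sup_{t,t'}\big|\Pr(T>t+t')-\Pr(T>t)\Pr(T>t')\big|\to0 .
\]
Every subsequential limit of $T/\E[T]$ is therefore memoryless with mean $1$.
\end{proof}

\subsection{Regimes}

Each case below states when $\E[T]$ is polynomial in $n$, and gives the sharp exponent in a range of $p$. We write $a\ll b$ for $a=o(b)$.

\begin{corollary}\label{cor:regimes}
Let $n\to\infty$.
\begin{enumerate}
\item \textbf{Transient graphs.} Suppose that the graphs are vertex-transitive and $\sum_{j\ge2}\lambda_j^{-1-\epsilon}=O(n)$ for a fixed $\epsilon\in(0,1)$. This covers transitive expanders, hypercubes and the tori $\mathbb Z_\ell^k$ with fixed $k\ge3$. Then $\E[T]$ is polynomial if and only if $p=O(\ln n/n^2)$, and
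\[
 \ln(np\,\E[T])\sim np\sum_{j\ge2}\lambda_j^{-1}\qquad\text{for }\ \frac{\ln\ln n}{n^2}\ll p\ll\frac1n .
\]
\item \textbf{The torus $\mathbb Z_\ell^2$.} Here $\E[T]$ is polynomial if and only if $p=O(1/n^2)$, and
\[
 \ln(np\,\E[T])\sim\frac{n^2p}{\pi}\ln\frac1{np}\qquad\text{for }\ \frac{\ln\ln n}{n^2\ln n}\ll p\ll\frac1n .
\]
\item \textbf{The cycle.} Here $\E[T]$ is polynomial if and only if $p=O(\ln^2n/n^3)$, and
\[
 \ln(np\,\E[T])\sim F\sim\frac{2\sqrt2}3\sqrt{n^3p}\sim\frac43\Lambda\qquad\text{for }\ \frac{(\ln\ln n)^2}{n^3}\ll p\ll\frac1n .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:order} and~\eqref{eq:compare}, $\E[T]$ is polynomial exactly when eventually $s\le1$ and $N(s)=O(\ln n)$. The thresholds follow from the estimates of the increasing function $N$ below, where $s\le1$.

1. Here $N(s)=\Theta(1+ns)$. Since $0\le\lambda^{-1}-(s+\lambda)^{-1}\le s^\epsilon\lambda^{-1-\epsilon}$, we have $G_s\sim\frac1n\sum_{j\ge2}\lambda_j^{-1}$ for $1/n\ll s\ll1$. The same holds for $G_{2s}$, so Lemma~\ref{lem:slow} and Theorem~\ref{thm:sharp} apply.

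2. The eigenvalues are $1-\frac12\cos(2\pi i/\ell)-\frac12\cos(2\pi j/\ell)$. Comparing the sum with an integral gives
\begin{equation}\label{eq:torus}
 N(\sigma)=1+\frac{n\sigma}\pi\Big(\ln\frac1{\sigma+1/n}+O(1)\Big)\qquad(0<\sigma\le1).
\end{equation}
In the stated range $G_{2s}\sim G_s\sim\frac1\pi\ln\frac1s$ and $\Lambda\gg\ln\ln n$, so Theorem~\ref{thm:sharp} applies.

3. Here $N(s)=\Theta(1+n\sqrt s)$, and $N(s)\sim n\sqrt{s/2}$ for $n^{-2}\ll s\ll1$. We compute $F$ directly. When the $k$-th vertex is discovered, the walk is at an end of a visited arc of $k$ vertices. Let $E_k$ be the time it takes to leave this arc. The $E_k$ are independent, and $\sum_v\tau_v=\sum_{k<n}(n-k)E_k$. The generating function of the duration of gambler's ruin gives
\[
 F=n\beta+\sum_{k=1}^{n-1}\ln\frac{\cosh(a_k(k+1)/2)}{\cosh(a_k(k-1)/2)},\qquad\text{where }\cosh a_k=e^{\beta(n-k)},\ a_k>0.
\]
The $k$-th term lies between $a_k\tanh(a_k(k-1)/2)$ and $a_k$. In the stated range $a_k\sim\sqrt{2p(n-k)}$ uniformly in $k$, and $n^3p\to\infty$. Hence $F\sim\sum_k\sqrt{2p(n-k)}\sim\frac{2\sqrt2}3\sqrt{n^3p}$, and~\eqref{eq:final} completes the proof.
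\end{proof}

\subsection{Mean-field analysis}

The heuristic of~\cite{CD} treats coupons and rounds as independent, and predicts an escape time $q_*^{-n}$. By time reversal and~\eqref{eq:h}, the equilibrium probability of holding a given coupon is
\[
 q_*=\frac1n\sum_x\E_x\big[(1-p)^{\tau_o+1}\big]=\frac{1-p}{N\big(p/(1-p)\big)} .
\]
On the complete graph with loops this is their value $(1-p)/(1-p+np)$. The mean-field formula thus counts returns of the walk over $1/p$ steps, the lifetime of a single coupon. Theorems~\ref{thm:order} and~\ref{thm:sharp} show that the relevant horizon is $1/(np)$, the lifetime of the full collection.

The difference matters when the walk is recurrent between these two scales. On $\mathbb Z_\ell^2$ with $p=n^{\alpha-2}$ and $0<\alpha<1$, formula~\eqref{eq:torus} and Corollary~\ref{cor:regimes} give
\[
 \ln q_*^{-n}\sim\frac1\pi\,n^\alpha\ln n,\qquad\text{whereas}\qquad\ln\E[T]\sim\frac{1-\alpha}\pi\,n^\alpha\ln n .
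\]
On the cycle with $p=n^{\alpha-3}$ and $0<\alpha<1$, the mean-field exponent has order $n^\alpha$, and the true exponent has order $n^{\alpha/2}$. In both cases the collection is completed much sooner than the mean-field formula predicts.

\end{document}
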